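\documentclass[letterpaper,11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\off}{\mathrm{OFF}}
\newcommand{\Rep}{\textsc{Repeat}}
\newcommand{\Sw}{\textsc{Switch}}
\newcommand{\bV}{\overline{V}}
\renewcommand{\paragraph}[1]{\par\vspace*{1ex}\noindent{\bf #1}}

\title{Randomized Online Packet Scheduling\\ under Oblivious Adversarial Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packets of $k$ known lengths arrive over time and have to cross a link on which an adversary causes jamming errors. Jurdzi\'nski, Kowalski and Lory\'s determined the best relative throughput of a deterministic online scheduler. It never exceeds $1/2$, and its infimum over all sets of lengths is $1/3$. We determine the corresponding infimum for randomized schedulers against an oblivious adversary, with throughput measured in expectation. It equals $\gamma^*\approx 0.4851$, the root of $e(1-\gamma)=2^{\gamma}$. Thus the optimal competitive ratio drops from $3$ to about $2.0615$, without any speed-up. More precisely, over sets of $k$ lengths that differ by a factor of at most $R$, the optimal worst-case guarantee is $\gamma(R)+\Theta(1/k)$, where $\gamma(R)$ solves $e(1-\gamma)=\min\{R,2\}^{\gamma}$. A second, simpler algorithm strictly exceeds the deterministic optimum for every individual set of lengths, again against an oblivious adversary. For pairwise divisible lengths it raises the guarantee from $1/2$ to more than $1-1/e$.
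\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A sender on an unreliable link has to choose a packet before it learns how long the link will stay clear. A long packet may be destroyed just before it is finished. A short one may waste an interval in which a long one would have fitted. The known worst cases for this dilemma use a jammer that knows which packet is on the link. Many sources of errors, such as noise or unrelated traffic, can be highly irregular without reacting to the sender. It is therefore natural to ask how much a sender can gain against them by tossing coins.

\paragraph{Our Approach.}
We work in the model of Fern\'andez Anta et al.~\cite{Anta}, with an arbitrary number of packet lengths as in~\cite{JKL}. Arrivals and errors obey no rate restriction and no stochastic assumption. We only assume that the adversary is \emph{oblivious}: it knows the algorithm, but fixes both patterns before the execution starts. Performance is measured by relative throughput, the long-run ratio between the expected volume delivered by the algorithm and the volume delivered by an optimal offline schedule.

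\paragraph{Our Contribution.}
Let the lengths be $\ell_1<\dots<\ell_k$, where $k\ge2$, and put
\[
\rho=\frac{\ell_k}{\ell_1},\qquad
\theta=\min_{j<i}\frac{\lfloor \ell_i/\ell_j\rfloor}{\ell_i/\ell_j}\in(1/2,1].
\]
In this notation, the main theorem of Jurdzi\'nski, Kowalski and Lory\'s~\cite{JKL} says that the optimal deterministic relative throughput is $\theta/(1+\theta)$. For $R\in(1,\infty]$, let $\gamma(R)$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:gamma}
\ln\frac1{1-\gamma}+\gamma\ln\min\{R,2\}=1 .
\end{equation}
As $R$ grows from $1$ to $2$, the value $\gamma(R)$ falls from $1-1/e$ to $\gamma^*=\gamma(2)\approx0.4851$, and then it stays constant. We prove the following results against an oblivious adversary.
\begin{itemize}
\item Algorithm \Rep{} has relative throughput greater than $1-e^{-\theta}$ (Theorem~\ref{th:repeat}). This exceeds $\theta/(1+\theta)$ for every set of lengths.
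\item Algorithm \Sw{} has relative throughput greater than $\gamma(\rho)\ge\gamma^*$ for every set of lengths (Theorem~\ref{th:switch}).
\item For every $R$, no constant larger than $\gamma(R)$ can be guaranteed for all sets of lengths with $\rho\le R$ (Theorem~\ref{th:upper}).
\end{itemize}
The last two items give our main result, Theorem~\ref{th:main}. In particular, the optimal guarantee over all sets of lengths is exactly $\gamma^*$, compared with $1/3$ for deterministic algorithms. Optimality here refers to the worst case over sets of lengths. We do not determine the randomized optimum for each individual set.

\paragraph{Previous and related work.}
The deterministic problem was solved for two lengths in~\cite{Anta} and for any number of lengths in~\cite{JKL}. The latter paper also shows that speed-up $2$ gives relative throughput $1$ for divisible lengths. B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV} gave a single deterministic algorithm that needs no knowledge of the lengths, is $3$-competitive without speed-up, and is $1$-competitive with speed-up $4$. They also proved that deterministic $1$-competitiveness requires speed-up at least $(3+\sqrt5)/2$.

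It is stated in~\cite{Anta}, and repeated in~\cite{JKL}, that randomization brings no improvement. As observed in~\cite[Section~1.2.2]{BJSV}, the argument applies only to an adaptive adversary, and it leaves the oblivious case open. Our results therefore do not contradict it. The closest result in spirit that we know is due to Garncarek, Jurdzi\'nski and Lory\'s~\cite{GJL} (see also the account in~\cite{BJSV}). For two lengths and parallel channels that are jammed simultaneously, they show that the optimal competitive ratio tends to $4/3$ as the number of channels grows. Parallel channels let a scheduler spread its risk much as coins do. We have one channel and any number of lengths.

Several of our tools are standard. Weighting packets by queue sizes and analyzing the result with a quadratic potential comes from max-weight scheduling~\cite{TE}, and the combination with admission control is familiar from Lyapunov optimization~\cite{Neely}. The logarithmic distribution in \Rep{} resembles that of algorithm RMix for packets with deadlines~\cite{CCFJST}. Lemma~\ref{lem:repA} uses the critical times of~\cite{BJSV}, which simplify an induction from~\cite{JKL}. The upper bound follows Yao's method~\cite{Yao}. All proofs below are self-contained.

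\section{Model}

A sender with an unbounded queue transmits packets over a single link, one at a time. The lengths $\ell_1<\dots<\ell_k$ are known in advance, and sending an $\ell_i$-packet takes time $\ell_i$. As in~\cite{JKL}, the sender may stay idle, but it does not abandon a transmission voluntarily. The \emph{volume} of a set of packets is the sum of their lengths.

\paragraph{Arrivals and jamming errors.}
The adversary fixes the arrival times and lengths of packets, and the times of errors, without access to the random bits of the algorithm. Each bounded interval contains finitely many arrivals and errors. A transmission occupying $[t,t+\ell_i]$ succeeds if and only if no error occurs in $(t,t+\ell_i)$. Errors are reported to the sender at once. A jammed packet stays in the queue, and any later attempt to send it starts from scratch.

\paragraph{Efficiency metric: \emph{Relative throughput.}}
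Let $L_{\alg}(t)$ be the volume delivered by algorithm $\alg$ up to time $t$. Let $L_{\opt}(t)$ be the largest volume that an offline schedule can deliver by time $t$ under the same patterns. The \emph{relative throughput} of $\alg$ is
\[
\inf\ \liminf_{t\to\infty}\ \frac{\E[L_{\alg}(t)]}{L_{\opt}(t)},
\]
where the infimum is over all arrival and error patterns with $L_{\opt}(t)\to\infty$. Our algorithmic bounds hold in the stronger form $\E[L_{\alg}(t)]\ge\alpha L_{\opt}(t)-C$ for all $t$, where $C$ depends only on the lengths. In that case we say that the algorithm \emph{guarantees}~$\alpha$.

\section{Randomized scheduling for $k$ packet lengths}

Both our algorithms follow one scheme. The queued volume of $\ell_i$-packets is divided into a \emph{reserve} $r_i$ and a \emph{ready} part $q_i$. These are real counters, initially zero, and arrivals increase $r_i$. After each error the algorithm knows how long the link was clear, and it uses this hindsight to \emph{admit} some volume from the reserve to the ready part. Lengths with a large ready part get a large weight, and the weights determine a random plan for the next clear interval.

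The scheme has a target $\gamma\in[1/3,1-1/e]$ and uses the constants
\[
\delta=1-\gamma,\qquad \varepsilon=\frac1{4000k},\qquad \xi=\frac{\varepsilon}{24},\qquad
H=\Bigl(1+\frac2\xi\Bigr)\ell_k,\qquad B=\frac{2\rho H}{\xi}.
\]
Time is divided into consecutive \emph{rounds}. A round ends at the first error after its start, or after $H$ time units if no error has occurred by then. In the latter case it is \emph{full}. The \emph{span} $T$ of a full round is $H+\ell_k$, and the span of any other round is its duration. Rounds and spans depend only on the error pattern. In any schedule, the successful transmissions that start in a round have volume at most its span.

At the start of a round, length $\ell_i$ receives the \emph{weight} $w_i=\min\{1,q_i/B\}$. A \emph{plan} is either empty or an infinite sequence of lengths whose weights exceed $\delta$. Its \emph{value} $V(T)$ is the sum of $w_i\ell_i$ over the packets in its longest prefix of volume at most $T$. We write $\bV(T)$ for the expected value of the random plan, given the weights.

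At the end of a round, an \emph{admission rule} looks at the weights, the reserves and the span. It returns volumes $c_i\in[0,r_i]$ and a number $b$, the \emph{charge} of the round, which is used only in the analysis. Writing $|c|=\sum_i c_i$, we require $|c|\le b$ and $|c|\le4\rho H$. The scheme is given as Algorithm~\ref{alg:scheme}.

\begin{algorithm}[h]
\caption{One round of the scheme}\label{alg:scheme}
\begin{algorithmic}[1]
\State $w_i\gets\min\{1,q_i/B\}$ for all $i$, and draw a plan using fresh random bits
\State Send the longest prefix of the plan of volume at most $H$, back to back, stopping at an error
\State Wait for the end of the round, and let $a_i$ be the volume of $\ell_i$-packets delivered in it
\State Compute $c_1,\dots,c_k$ by the admission rule
\State $r_i\gets r_i-c_i$ and $q_i\gets q_i+c_i-a_i$ for all $i$
\end{algorithmic}
\end{algorithm}

A length used by a plan has $q_i>\delta B\ge H$. Hence the required packets are in the queue, and all counters stay nonnegative.

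\paragraph{Performance analysis of the scheme.}
We reduce the analysis to two conditions, which must hold for every outcome of the random bits.
\begin{itemize}
\item[(A)] For every $n$ and every offline schedule $\off$, the total charge of the first $n$ rounds is at least the volume of the successful transmissions that $\off$ starts in these rounds.
\item[(B)] In every round, $\bV(T)\ge(1+\varepsilon)\bigl(\gamma b-\sum_i(1-w_i)c_i\bigr)$.
\end{itemize}
When $b=|c|$, the right-hand side of (B) equals $(1+\varepsilon)\sum_i(w_i-\delta)c_i$.

\begin{lemma}\label{lem:scheme}
If {\rm(A)} and {\rm(B)} hold, then the scheme guarantees $\gamma+10^{-5}/k$.
\end{lemma}

\begin{proof}
Fix a round and condition on all earlier random choices. Then $w$, $T$, $b$ and $c$ are fixed, because the adversary is oblivious and transmissions do not change the reserves. Write $w\cdot a=\sum_iw_ia_i$ and $|a|=\sum_i a_i$.

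If the round is not full, or the plan is empty, then $V(T)=w\cdot a$. Otherwise $|a|>H-\ell_k=2\ell_k/\xi$, and the prefix counted in $V(T)$ contains less than $2\ell_k$ additional volume. In all cases $V(T)\le w\cdot a+\xi|a|$. Also $w\cdot a\ge\delta|a|\ge|a|/e$, so
\[
\frac{V(T)}{1+\varepsilon}\le w\cdot a-\frac{\varepsilon}{(1+\varepsilon)e}|a|+\xi|a|\le w\cdot a-7\xi|a| .
\]
Condition (B) now gives
\begin{equation}\label{eq:round}
\E[w\cdot a]+\sum_i(1-w_i)c_i\ge\gamma b+7\xi\,\E|a| .
\end{equation}

Let $\varphi(x)=\int_0^x(1-\min\{1,v/B\})\,dv$ and $\Phi=\sum_i\varphi(q_i)$. Then $0\le\Phi\le kB/2$. The derivative $\varphi'$ is $(1/B)$-Lipschitz, and $\varphi'(q_i)=1-w_i$. Moreover, $(c_i-a_i)^2\le4\rho H(a_i+c_i)=2B\xi(a_i+c_i)$. So the change of $\Phi$ in the round satisfies
\[
\Delta\Phi\ge\sum_i(1-w_i)(c_i-a_i)-\xi(|a|+b).
\]
Together with \eqref{eq:round}, this yields
\[
(1-6\xi)\,\E|a|+\E[\Delta\Phi]\ge(\gamma-\xi)b .
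\]
Take expectations and sum over the rounds that end by time $t$. By (A), their total charge is always at least $L_{\opt}(t)-H$. Since $\gamma\ge1/3$, we have $(\gamma-\xi)/(1-6\xi)\ge\gamma+\xi$. Therefore
\[
\E[L_{\alg}(t)]\ge(\gamma+\xi)L_{\opt}(t)-H-kB ,
\]
and $\xi\ge10^{-5}/k$.
\end{proof}

Both algorithms obtain the factor $1+\varepsilon$ in (B) from the following inequality. If $m_1,\dots,m_k\ge0$ have sum at most $\sigma$, then
\begin{equation}\label{eq:jensen}
\sum_{i=1}^k(1-e^{-m_i})\le\frac{\sigma}{1+\sigma/(2k)} .
\end{equation}
Indeed, $1-e^{-m}\le m/(1+m/2)$ for $m\ge0$, and the latter function is increasing and concave.

\paragraph{Algorithm \Rep.}
We begin with the simpler instance of the scheme, which works best for nearly divisible lengths. Its target is $\gamma=1-e^{-\theta}$. Given the weights, let
\[
W_0=\delta,\qquad W_i=\max\{W_{i-1},w_i\},\qquad
\pi_i=\frac{1+\varepsilon}{\theta}\Bigl(1-\frac{W_{i-1}}{W_i}\Bigr).
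\]
With probability $\pi_i$ the plan is $\ell_i,\ell_i,\ldots$, and with the remaining probability it is empty. If $\pi_i>0$, then $w_i=W_i>\delta$, so the plan is allowed. The numbers $\ln(W_i/W_{i-1})$ have sum at most $\ln(1/\delta)=\theta$, so \eqref{eq:jensen} gives $\sum_i\pi_i\le(1+\varepsilon)/(1+\theta/(2k))\le1$.

For a round of span $T$, let
\[
P_i=\frac1\theta\,\min_{j\le i}\ \ell_j\lfloor T/\ell_j\rfloor .
\]
The admission rule sets $c_i=\min\{r_i,\,P_i-\sum_{j>i}c_j\}$ for $i=k,k-1,\dots,1$, and $b=|c|$. Since $P_i$ is nonincreasing in $i$, all $c_i$ are nonnegative. Also $|c|\le P_1\le2T\le4H$.

\paragraph{Performance analysis of algorithm \Rep.}

\begin{lemma}\label{lem:repA}
Algorithm \Rep{} satisfies {\rm(A)}.
\end{lemma}

\begin{proof}
Consider the successful packets of length at least $\ell_i$ that $\off$ starts in a round, and fix $j\le i$. Replace each such packet, of length $\ell$, by $\lfloor\ell/\ell_j\rfloor$ packets of length $\ell_j$. This retains at least a $\theta$ fraction of the volume, and the new volume is at most $\ell_j\lfloor T/\ell_j\rfloor$. Hence the original volume is at most $P_i$.

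Let $n_0=n$. For $i\ge1$, let $n_i$ be the last of the rounds $1,\dots,n_{i-1}$ after whose admission step $r_i=0$, or $n_i=0$ if there is none. In rounds $1,\dots,n_i$ the algorithm admits all $\ell_i$-packets that have arrived by then. This covers the $\ell_i$-packets that $\off$ starts in those rounds. In each of the rounds $n_i+1,\dots,n_{i-1}$ the reserve $r_i$ stays positive, so $\sum_{j\ge i}c_j=P_i$. This covers the packets of length at least $\ell_i$ that $\off$ starts in that round. As $i$ ranges over $1,\dots,k$, every pair of a round and a length occurs in exactly one of these comparisons. Adding them proves (A).
\end{proof}

\begin{theorem}\label{th:repeat}
For every set of $k$ lengths, \Rep{} guarantees $1-e^{-\theta}+10^{-5}/k$ against an oblivious adversary. This is strictly more than the deterministic optimum $\theta/(1+\theta)$.
\end{theorem}

\begin{proof}
We have $\pi_iw_i=(1+\varepsilon)(W_i-W_{i-1})/\theta$ and $\ell_i\lfloor T/\ell_i\rfloor/\theta\ge P_i\ge\sum_{j\ge i}c_j$. Thus
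\[
\frac{\bV(T)}{1+\varepsilon}\ge\sum_i(W_i-W_{i-1})\sum_{j\ge i}c_j=\sum_j(W_j-\delta)c_j\ge\sum_j(w_j-\delta)c_j ,
\]
which is (B). The guarantee follows from Lemmas~\ref{lem:scheme} and~\ref{lem:repA}, and the comparison follows from $e^\theta>1+\theta$.
\end{proof}

\subsection{The optimal guarantee for arbitrary lengths}

As $\theta$ approaches $1/2$, the value $1-e^{-\theta}$ falls to about $0.393$. To do better, we use the fact that the $j$-th longest packet delivered in a round has length at most $T/j$. A round can therefore be viewed as a list of \emph{slots} with capacities $T,T/2,T/3,\ldots$ Repeating a length $\ell$ delivers one packet for each slot that can hold $\ell$, so a distribution that is good for single slots is good for entire rounds.

We build such a distribution from the short lengths upwards. The available probability may run out at some length $z$. The main step is to show that the plans built so far are then worth at least $\gamma T$ for every $T\ge z$, provided they switch to short packets at the right moment. Such a round pays for anything $\off$ can do in it, and nothing has to be admitted.

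\paragraph{Algorithm \Sw.}
Let $\beta=\min\{\rho,2\}$, and take the target $\gamma=\gamma(\rho)$. Given the weights, define
\[
F(t)=\max\bigl(\{0\}\cup\{(w_i-\delta)\ell_i:\ell_i\le t\}\bigr),\qquad F_i=F(\ell_i),\qquad F_0=0,
\]
and, with $u_0=0$,
\[
d_i=\ln\frac{\delta\ell_i+F_i}{\delta\ell_i+F_{i-1}},\qquad
u_i=\min\{1,d_1+\dots+d_i\},\qquad m_i=u_i-u_{i-1}.
\]
One may think of $d_i$ as the probability requested by $\ell_i$, and of $m_i$ as the amount granted. Let $z$ be the smallest $\ell_i$ with $d_1+\dots+d_i>1$, and let $z=\infty$ if there is none. If $m_i>0$ then $F_i>F_{i-1}$, so
\begin{equation}\label{eq:support}
m_i>0\quad\Longrightarrow\quad w_i>\delta,\quad F_i=(w_i-\delta)\ell_i,\quad \ell_i\le z .
\end{equation}
The plan and the admission rule are given as Algorithms~\ref{alg:plan} and~\ref{alg:admit}, where $\eta=1/2000$. The admission rule moves whole packets, so the reserve can be regarded as a set of packets.

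\begin{algorithm}[h]
\caption{\Sw: drawing a plan}\label{alg:plan}
\begin{algorithmic}[1]
\If{no weight exceeds $\delta$} \Return the empty plan \EndIf
\State $y\gets\min\{\ell_i:w_i>\delta\}$ and $Z\gets\max\{z,5y/2\}$
\State Choose index $i$ with probability $\pi_i=(1-\eta)m_i+\eta\bigl(1+\frac1{2k}\bigr)(1-e^{-m_i})$
\If{no index is chosen} \Return the empty plan \EndIf
\If{$Z=\infty$} \Return $\ell_i,\ell_i,\ldots$ \EndIf
\State \Return $\lfloor Z/\ell_i\rfloor$ copies of $\ell_i$, followed by $y,y,\ldots$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\Sw: admission after a round of span $T$}\label{alg:admit}
\begin{algorithmic}[1]
\If{$T<z$}
  \For{$j=1$ \textbf{to} $\lfloor T/\ell_1\rfloor$}
    \State Admit a longest packet of length at most $T/j$ from the reserve, if there is one
  \EndFor
  \State $b\gets|c|$
\Else
  \State Admit nothing and set $b\gets T$
\EndIf
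\end{algorithmic}
\end{algorithm}

We have $|c|\le\rho T\le2\rho H$, and $\sum_i\pi_i\le1$ by \eqref{eq:jensen}. Since $m_i\ge1-e^{-m_i}$ and $\varepsilon=\eta/(2k)$,
\begin{equation}\label{eq:pi}
\pi_i\ge(1+\varepsilon)(1-e^{-m_i})\qquad\text{and}\qquad\pi_i\ge(1-\eta)m_i .
\end{equation}

\paragraph{Performance analysis of algorithm \Sw.}

\begin{lemma}\label{lem:swA}
Algorithm \Sw{} satisfies {\rm(A)}.
\end{lemma}

\begin{proof}
Fix the random bits and consider the first $n$ rounds. A round with $T\ge z$ has charge $T$, which covers all successful transmissions that $\off$ starts in it.

Give each other round slots of capacities $T/j$ for $1\le j\le\lfloor T/\ell_1\rfloor$. Order all slots as the algorithm processes them. An \emph{assignment} puts distinct packets into slots, at most one per slot, so that each packet fits its slot and has arrived by the end of the slot's round. Putting the $j$-th longest successful packet that $\off$ starts in a round into slot $j$ of that round gives an assignment. The admitted packets form the \emph{greedy} assignment. It suffices to show that the greedy assignment has maximum volume.

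Take an assignment of maximum volume that agrees with the greedy one on the longest possible prefix of slots, and suppose that they first differ at slot $S$. The greedy assignment puts some packet $P$ in $S$, since otherwise no unused packet is eligible for $S$. The other assignment leaves $S$ empty or puts there a packet $P'$ that is no longer than $P$. Put $P$ in $S$ instead. If $P$ occupied a later slot, give that slot the former content of $S$. This is allowed, because $P'$ has already arrived and is no longer than $P$. The volume does not decrease and the common prefix grows, a contradiction.
\end{proof}

It remains to verify (B) in a fixed round. If no weight exceeds $\delta$, then $z=\infty$ and the right-hand side of (B) is nonpositive. So assume that $y$ is defined. Scaling lengths and times, with the weights fixed, does not affect the probabilities. We may thus assume that $y=1$.

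Let $M(t)=\sum_{\ell_i\le t}m_i$, and let $X(u)=\ell_i$ for $u\in(u_{i-1},u_i]$. By \eqref{eq:support}, $X\ge1$. Define a continuous increasing function $G$ on $[0,u_k]$ by
\[
G(0)=0,\qquad G'(u)=\delta X(u)+G(u)\quad\text{for }u\notin\{u_0,\dots,u_k\}.
\]
The next lemma relates $G$ to the function $F$ and to the value of the plan.

\begin{lemma}\label{lem:G}
\begin{itemize}
\item[\rm(i)] $G(M(t))=F(t)$ for $t<z$.
\item[\rm(ii)] $G(u)\le F_i\le\gamma X(u)$ for $u\in(u_{i-1},u_i]$.
\item[\rm(iii)] If $z<\infty$, then $M(z)=1$ and $G(1)<\gamma z$.
\item[\rm(iv)] If $T\le Z$, then $\bV(T)\ge(1+\varepsilon)\sum_{j\ge1}G(M(T/j))$.
\end{itemize}
\end{lemma}

\begin{proof}
Solving the differential equation gives
\begin{equation}\label{eq:step}
\delta\ell_i+G(u_i)=e^{m_i}\bigl(\delta\ell_i+G(u_{i-1})\bigr).
\end{equation}
For $\ell_i<z$ we have $m_i=d_i$, so $G(u_i)=F_i$ by induction. For $\ell_i=z$ we have $m_i<d_i$ and $u_i=1$, so $G(1)<F_i$. For $\ell_i>z$ we have $m_i=0$. Also $F_i\le\gamma\ell_i$, since all weights are at most $1$. This proves (i)--(iii).

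If $m_i>0$, then \eqref{eq:step}, (ii) and \eqref{eq:support} give
\[
G(u_i)-G(u_{i-1})=(1-e^{-m_i})\bigl(\delta\ell_i+G(u_i)\bigr)\le(1-e^{-m_i})\,w_i\ell_i .
\]
For $T\le Z$, the plan with index $i$ starts with at least $\lfloor T/\ell_i\rfloor$ copies of $\ell_i$. By \eqref{eq:pi},
\[
\bV(T)\ge(1+\varepsilon)\sum_i\bigl(G(u_i)-G(u_{i-1})\bigr)\lfloor T/\ell_i\rfloor .
\]
Since $\lfloor T/\ell_i\rfloor$ counts the indices $j\ge1$ with $\ell_i\le T/j$, exchanging the sums gives (iv).
\end{proof}

Parts (i) and (iv) will handle $T<z$. For $T\ge z$ we need to know how slowly $G$ can grow. Let $\lambda=\ln(1/\delta)$, and define
\begin{equation}\label{eq:g}
g(u)=\begin{cases}\delta(e^u-1)&\text{for }0\le u\le\lambda,\\ \gamma\, e^{(u-\lambda)/\gamma}&\text{for }u\ge\lambda.\end{cases}
\end{equation}
Then $g(0)=0$ and $g'=\max\{\delta+g,\ g/\gamma\}$. In particular, $g$ is convex and $g'\ge\delta$. Equation~\eqref{eq:gamma} says that $1-\lambda=\gamma\ln\beta$, so
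\[
g(1)=\gamma\beta\qquad\text{and}\qquad g'(1)=\beta .
\]

\begin{lemma}\label{lem:compare}
Assume that $z<\infty$. Then $G\ge g$ on $[0,1]$. For every $s\ge1$ and $p=M(s)$,
\begin{equation}\label{eq:compare}
G(u)\ge s\,g(u-p+p/s)\qquad\text{for }u\in[p,1].
\end{equation}
Moreover, $z>2$, $\beta=2$ and $\gamma=\gamma^*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:G}(ii), $G'=\delta X+G\ge\delta G/\gamma+G=G/\gamma$. Hence, on any interval where $X\ge s$,
\[
(G/s)'\ge\max\{\delta+G/s,\ (G/s)/\gamma\}.
\]
On such an interval the continuous function $g^{-1}(G(u)/s)$ has derivative at least $1$, except at finitely many points. Taking $s=1$ and the whole interval $(0,1]$ gives $G\ge g$.

For general $s$ we have $X>s$ on $(p,1]$. Convexity gives $G(p)/s\ge g(p)/s\ge g(p/s)$. Thus $g^{-1}(G(u)/s)\ge p/s+(u-p)$, which is \eqref{eq:compare}.

Finally, $\gamma z>G(1)\ge g(1)=\gamma\beta$. Both $z$ and $y=1$ are packet lengths, so $\rho\ge z>\beta=\min\{\rho,2\}$. This forces $\beta=2$.
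\end{proof}

For $R=2$, the left-hand side of \eqref{eq:gamma} equals $0.9997\ldots$ at $0.485$, and $1.00002\ldots$ at $0.4851$. So whenever $z<\infty$,
\begin{equation}\label{eq:num}
0.485<\gamma<0.4851,\qquad 0.5149<\delta<0.515,\qquad\lambda=1-\gamma\ln2<0.664 .
\end{equation}
We first treat spans that end before the plans switch, and then all longer spans.

\begin{lemma}\label{lem:middle}
If $z\le T\le5/2$, then $\bV(T)\ge(1+\varepsilon)\gamma T$.
\end{lemma}

\begin{proof}
Let $s=T/2$ and $p=M(s)$. By Lemma~\ref{lem:compare}, $s>1$. The tangent to $g$ at $1$ gives $g(1-x)\ge2\gamma-2x$ for $x\in[0,1]$. So by \eqref{eq:compare},
\[
G(1)\ge s\bigl(2\gamma-2p(1-1/s)\bigr)=\gamma T-p(T-2).
\]
Also $G(p)\ge g(p)\ge\delta p\ge p(T-2)$, because $\delta>1/2$. The first two terms of the sum in Lemma~\ref{lem:G}(iv) are $G(1)$ and $G(p)$, and they add up to at least $\gamma T$.
\end{proof}

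\begin{lemma}\label{lem:long}
If $T\ge Z$, then $\bV(T)\ge(1+\varepsilon)\gamma T$.
\end{lemma}

\begin{proof}
Here $z<\infty$, $\sum_im_i=1$ and $T\ge5/2$. Let $m_i>0$, and let $V_i(T)$ be the value of the plan with index $i$. Its first $n_i=\lfloor Z/\ell_i\rfloor\ge1$ packets are counted in $V_i(T)$. All later packets have length $1$, so the counted volume is at least $T-1$. If $\ell_i\le5/4$, then $n_i\ge2$, and the counted volume is at least $\max\{2,T-1\}=T-1+(3-T)^+$.

Each unit of counted volume has weight at least $\delta$. By \eqref{eq:support}, each of the first $n_i$ packets contributes a further $F_i$. With $p=M(5/4)$, Lemma~\ref{lem:G}(ii) therefore gives
\begin{equation}\label{eq:long}
\sum_im_iV_i(T)\ge\delta(T-1)+\delta p\,(3-T)^++K,
\qquad\text{where}\quad K=2\int_0^pG+\int_p^1G .
\end{equation}

We now bound $K$. Let $I(u)=\int_0^ug$. Lemma~\ref{lem:compare} with $s=5/4$ yields
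\[
K\ge2I(p)+\tfrac54\bigl(I(1-p/5)-I(4p/5)\bigr).
\]
Since $g$ is convex and $g(0)=0$, we have $I(4p/5)\le\frac{16}{25}I(p)$. Since $I''\ge\delta$ and $I'(1)=2\gamma$, we have
\[
I(p)\ge\frac{\delta p^2}2\qquad\text{and}\qquad I(1-p/5)\ge I(1)-\frac{2\gamma p}5+\frac{\delta p^2}{50}.
\]
Substituting these bounds and then minimizing over $p$, we obtain
\begin{equation}\label{eq:K}
K\ \ge\ \frac54I(1)-\frac{\gamma p}2+\frac{5\delta p^2}8\ \ge\ \frac54I(1)-\frac{\gamma^2}{10\delta}.
\end{equation}
Integrating \eqref{eq:g} gives $I(1)=\gamma-\delta\lambda+\gamma^2$. By \eqref{eq:num}, $\frac54I(1)>0.4728$ and $\gamma^2/(10\delta)<0.0458$. As $\delta>\gamma$, the two bounds in \eqref{eq:K} imply
\[
K+\delta p/2>0.4728\qquad\text{and}\qquad K>0.427 .
\]

Let $D(T)=K-\delta+(\delta-\gamma)T+\delta p(3-T)^+$ be the amount by which the bound in \eqref{eq:long} exceeds $\gamma T$. Then
\[
D(5/2)=K+\delta p/2+3/2-4\gamma>0.03,\qquad D(3)=K+2-5\gamma>0.0015 .
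\]
The function $D$ is affine on $[5/2,3]$, and it has slope $\delta-\gamma>0.029$ on $[3,\infty)$. Hence $D(T)\ge T/2000\ge\gamma T/1000$ for all $T\ge5/2$. By \eqref{eq:pi},
\[
\bV(T)\ge(1-\eta)\cdot1.001\,\gamma T\ge1.0004\,\gamma T\ge(1+\varepsilon)\gamma T .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:switch}
For every set of $k$ lengths, \Sw{} guarantees $\gamma(\rho)+10^{-5}/k$ against an oblivious adversary. In particular, its relative throughput is greater than $\gamma^*$.
\end{theorem}

\begin{proof}
We check (B). If $T<z$, a packet $\ell_i$ admitted in step $j$ has $(w_i-\delta)\ell_i\le F(T/j)$. By Lemma~\ref{lem:G}(i) and (iv),
\[
\bV(T)\ge(1+\varepsilon)\sum_{j\ge1}F(T/j)\ge(1+\varepsilon)\sum_i(w_i-\delta)c_i ,
\]
as required. If $T\ge z$, then $c=0$ and $b=T$, so (B) reads $\bV(T)\ge(1+\varepsilon)\gamma T$. This is Lemma~\ref{lem:middle} when $T\le5y/2$, and Lemma~\ref{lem:long} otherwise. Lemmas~\ref{lem:scheme} and~\ref{lem:swA} complete the proof.
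\end{proof}

\section{A matching upper bound}

The function $g$ also describes the hardest inputs. Its first branch corresponds to many nearly equal lengths, and its second branch to a geometric progression of lengths. In these inputs at most one packet fits between two consecutive errors.

\begin{theorem}\label{th:upper}
For every $R\in(1,\infty]$ and $k\ge2$, there is a set of $k$ lengths with $\rho<\min\{R,2\}$ for which every randomized online algorithm has relative throughput at most $\gamma(R)+2/k$ against an oblivious adversary.
\end{theorem}

\begin{proof}
Let $\beta=\min\{R,2\}$, $\gamma=\gamma(R)$ and $\delta=1-\gamma$, and let $g$ be given by \eqref{eq:g}. For $0\le i\le k$, put
\[
g_i=g(i/k),\qquad x_i=\max\{1,g_i/\gamma\},\qquad v_i=g'(i/k)=\delta x_i+g_i .
\]
Then $1\le x_1\le\dots\le x_k=\beta$ and $\delta=v_0<v_1<\dots<v_k=\beta$. For $1\le i\le k$, let
\[
w_i=v_i/x_i\in(\delta,1],\qquad S_i=v_1/v_i,\qquad\mu_i=S_i-S_{i+1},
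\]
where $S_{k+1}=0$. The numbers $\mu_i$ form a probability distribution.

\emph{The lengths.} For a vector $\ell=(\ell_1,\dots,\ell_k)$ with positive entries, define
\[
N(\ell)=\sum_i\mu_i\ell_i,\qquad U(\ell)=\max_i\,w_i\ell_iS_i+\sum_i(1-w_i)\mu_i\ell_i .
\]
At $\ell=x$, every term of the maximum equals $v_1$, and $(w_i-\delta)x_i=g_i$. Summation by parts gives
\[
U(x)-\gamma N(x)=v_1-\sum_i\mu_ig_i=v_1\Bigl(1-\sum_i\frac{g_i-g_{i-1}}{v_i}\Bigr).
\]
By convexity, $g_i-g_{i-1}\ge v_{i-1}/k$. Since $\beta/\delta\le2e$ and $v_1\le x_1\le N(x)$, it follows that
\[
U(x)-\gamma N(x)\le\frac{v_1}k\sum_i\Bigl(1-\frac{v_{i-1}}{v_i}\Bigr)\le\frac{v_1}k\ln\frac{v_k}{v_0}<\frac2kN(x).
\]
By continuity, there are lengths $1<\ell_1<\dots<\ell_k<\beta$ close to $x$ with $U(\ell)/N(\ell)<\gamma+2/k$. We fix them, leaving $w_i$, $S_i$ and $\mu_i$ unchanged.

\emph{The patterns.} The gaps between consecutive errors, starting from time $0$, are independent. Each has length $\ell_i$ with probability $\mu_i$. Let $t_n$ be the end of the $n$-th gap. Packets arrive only at the beginnings of gaps, in such a way that exactly $\lfloor n\mu_i\rfloor$ packets of length $\ell_i$ have arrived when gap $n$ begins. These patterns do not depend on the algorithm.

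\emph{An offline schedule.} In a gap of length $\ell_i$, let $\off$ send an $\ell_i$-packet if it has one. Let $J_i(n)$ count the gaps of length $\ell_i$ among the first $n$. Let $m\le n$ be the index of the last of these gaps in which $\off$ has no $\ell_i$-packet, or $m=0$ if there is none. By time $t_n$, it delivers $\lfloor m\mu_i\rfloor+J_i(n)-J_i(m)$ such packets. By the strong law of large numbers, $\max_{m\le n}|J_i(m)-m\mu_i|=o(n)$ almost surely. Hence $L_{\off}(t_n)/n\to N(\ell)$ almost surely.

\emph{The online algorithm.} Since $2\ell_1>\ell_k$, at most one packet is delivered in each gap. Condition on the random bits and on all earlier gaps. The first packet that the algorithm would start in the current gap, if no further error occurred, is then determined. If its length is $\ell_i$, it is delivered with probability at most $S_i$. So if an $\ell_i$-packet is counted with value $w_i\ell_i$, the expected value delivered per gap is at most $\max_iw_i\ell_iS_i$. The remaining amount $(1-w_i)\ell_i$ is collected at most $n\mu_i$ times by $t_n$, as no more $\ell_i$-packets are available. Thus $\E[L_{\alg}(t_n)]\le nU(\ell)$, where the expectation is over both the patterns and the random bits.

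By Fatou's lemma, with positive probability the patterns satisfy $\liminf_n\E[L_{\alg}(t_n)]/n\le U(\ell)$, where the expectation is now over the random bits alone. Choose such patterns for which also $L_{\off}(t_n)/n\to N(\ell)$. They show that the relative throughput is at most $U(\ell)/N(\ell)$.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{th:main}
Let $R\in(1,\infty]$ and $k\ge2$. Let $\Gamma(k,R)$ be the infimum, over all sets of $k$ lengths with $\rho\le R$, of the optimal relative throughput of randomized online algorithms against an oblivious adversary. Then
\[
\gamma(R)+\frac{10^{-5}}k\ \le\ \Gamma(k,R)\ \le\ \gamma(R)+\frac2k .
\]
In particular, the infimum over all finite sets of lengths is exactly $\gamma^*$, the root of $e(1-\gamma)=2^\gamma$.
\end{theorem}

\begin{proof}
The function $\gamma(\cdot)$ is nonincreasing, so the first inequality follows from Theorem~\ref{th:switch}. The second is Theorem~\ref{th:upper}. For the last claim, take $R=\infty$ and let $k\to\infty$.
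\end{proof}

\section{Conclusions}

Against an oblivious adversary, randomization improves on the deterministic optimum for every set of at least two packet lengths. It raises the optimal guarantee over all sets from $1/3$ to $\gamma^*\approx0.4851$. The worst case is already approached by lengths within a factor of two of each other.

Several questions remain. The exact randomized optimum for a given set of lengths is not determined here, and we do not claim that $1-1/e$ is optimal for divisible lengths. Our algorithms know the lengths and may stay idle while many packets are queued, so it would be useful to reach $\gamma^*$ with a work-conserving algorithm that, like the one in~\cite{BJSV}, needs no such knowledge. Finally, one may ask what speed-up a randomized scheduler needs for relative throughput~$1$.

\begin{thebibliography}{9}

\bibitem{BJSV}
M.~B\"ohm, {\L}.~Je\.z, J.~Sgall, and P.~Vesel\'y.
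On packet scheduling with adversarial jamming and speedup.
In \emph{Proc.\ WAOA}, 2017. Full version: arXiv:1705.07018.

\bibitem{CCFJST}
F.~Y.~L. Chin, M.~Chrobak, S.~P.~Y. Fung, W.~Jawor, J.~Sgall, and T.~Tich\'y.
Online competitive algorithms for maximizing weighted throughput of unit jobs.
\emph{Journal of Discrete Algorithms}, 4(2):255--276, 2006.

\bibitem{Anta}
A.~Fern\'andez Anta, C.~Georgiou, D.~R. Kowalski, J.~Widmer, and E.~Zavou.
Measuring the impact of adversarial errors on packet scheduling strategies.
In \emph{Proc.\ SIROCCO}, LNCS 8179, pages 261--273, 2013. arXiv:1306.1769.

\bibitem{GJL}
P.~Garncarek, T.~Jurdzi\'nski, and K.~Lory\'s.
Fault-tolerant online packet scheduling on parallel channels.
In \emph{Proc.\ IPDPS}, 2017.

\bibitem{JKL}
T.~Jurdzi\'nski, D.~R. Kowalski, and K.~Lory\'s.
Online packet scheduling under adversarial jamming.
In \emph{Proc.\ WAOA}, 2014. arXiv:1310.4935.

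\bibitem{Neely}
M.~J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}.
Morgan \& Claypool, 2010.

\bibitem{TE}
L.~Tassiulas and A.~Ephremides.
Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks.
\emph{IEEE Transactions on Automatic Control}, 37(12):1936--1948, 1992.

\bibitem{Yao}
A.~C.-C. Yao.
Probabilistic computations: Toward a unified measure of complexity.
In \emph{Proc.\ FOCS}, pages 222--227, 1977.

\end{thebibliography}

\end{document}
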